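# Randomized and Preconditioned Resolvent Methods for Split Variational Inclusion in Hilbert Spaces: A Singular-Value Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much randomization and preconditioning can accelerate the solution of a split variational inclusion with a given bounded linear operator $A$ and a solution of norm at most $R$. An algorithm may know $A$ completely and may evaluate resolvents with respect to any adaptively chosen kernel, linear or not, that is strongly monotone and Lipschitz on bounded sets. We prove that after $N$ evaluations its worst-case residual is at least $cR\,s_{340N}(A)/(N\log^2(N+1))$, where $s_j(A)$ are the singular numbers of $A$ and $c>0$ is universal. This holds already for split feasibility between two affine subspaces. A deterministic scheme using ordinary resolvents with a large parameter matches the resulting number of evaluations up to logarithmic factors, for every $A$. Only resolvent evaluations are counted, and arithmetic is exact.

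**MSC:** 47H05; 47J25; 65Y20; 68Q17

**Keywords:** split variational inclusion problem; warped resolvent; randomized algorithm; oracle complexity; singular numbers

## 1. Introduction

Throughout, $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, and $J_\lambda^B=(I+\lambda B)^{-1}$ is the resolvent of a maximal monotone operator $B$. Given such operators $B_i$ on $H_i$, the *split variational inclusion problem* [2, 3] asks for $x^*\in H_1$ with

$$0\in B_1x^*,\qquad 0\in B_2(Ax^*).\tag{1.1}$$

For the normal cones of closed convex sets $C$ and $Q$, this is the *split feasibility problem* of Censor and Elfving [1]:

$$x^*\in C,\qquad Ax^*\in Q.\tag{1.2}$$

Byrne et al. [3] solved (1.1) by iterating $J_\lambda^{B_1}(I+\xi A^*(J_\lambda^{B_2}-I)A)$. Kazmi and Rizvi [4] added a viscosity term and a nonexpansive mapping. Deepho [5] treated (1.1) together with a strict pseudocontraction $S$ and a general system of variational inequalities, written as the fixed point problem of a mapping $G$.

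**Theorem D** [5]. *Suppose that the three problems have a nonempty common solution set $\Omega$, that $K$ is a contraction with constant less than $1/2$, and that $0<\xi<\|A\|^{-2}$. Under the remaining parameter conditions of [5, Theorem 3.1], the iterates*

$$\begin{cases}z_n=J_\lambda^{B_1}(x_n+\xi A^*(J_\lambda^{B_2}-I)Ax_n),\\ y_n=\alpha_nKx_n+(1-\alpha_n)Gz_n,\\ x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nSy_n\end{cases}$$

*converge in norm to $\bar x=P_\Omega K\bar x$ exactly when $\|y_n-z_n\|\to0$.*

Theorems of this kind do not say how fast (1.1) can be solved. A natural hope is that a better geometry will help. Indeed, the original method in [1] already used Bregman projections adapted to $A$. To test this hope we allow a very general operation.

A *kernel* on $H_i$ is a mapping $M:H_i\to H_i$ that is strongly monotone and Lipschitz on bounded sets, with arbitrary constants. A *call* specifies $i\in\{1,2\}$ and a kernel $M$, and returns the unique $y$ with

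$$0\in My+B_iy.\tag{1.3}$$

This is a warped resolvent in the sense of Bùi and Combettes [6]; see also Giselsson [7]. The kernel $My=(y-u)/\lambda$ gives $J_\lambda^{B_i}u$. Other kernels give variable metric resolvents, Bregman resolvents for smooth strongly convex generators, and the subproblems of proximal ADMM.

An *algorithm* knows $A$ and a bound $R$ on the norm of some solution. It chooses its calls and its output measurably from a random seed and the earlier answers. All other computation is free. Fix any $\delta>0$. We call $x$ an *$\varepsilon$-solution* if

$$\operatorname{dist}(0,B_1x)\le\delta,\qquad\|Ax-J_1^{B_2}Ax\|\le\varepsilon.\tag{1.4}$$

For (1.2) this means $x\in C$ and $\operatorname{dist}(Ax,Q)\le\varepsilon$. Our bounds on the number of calls do not depend on $\delta$.

Primal–dual methods [8] solve (1.2) with $O(R\|A\|/\varepsilon)$ projections. Lower bounds of this order for a worst-case operator are due to Nemirovsky [9] and Ouyang and Xu [10]. Spectral decay is known to help for quadratic minimization [11] and matrix games [12]. Two kinds of randomized lower bounds are closest to our problem.

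- Woodworth and Srebro [13] treat Euclidean proximal oracles. Their instances need dimension much larger than the number $N$ of calls. For a fixed compact $A$, such instances involve singular numbers of index far beyond $N$.
- Braverman, Hazan, Simchowitz and Woodworth [14] work in dimension proportional to $N$, but with matrix–vector products for one hidden matrix; see also [15].

Neither covers (1.3), which is a much stronger oracle. For example, if $Q$ is known, one call with $M=\mu I+A^*(I-P_Q)A$ gives $x\in C$ with $\operatorname{dist}(Ax,Q)\le\sqrt\mu R$. Moreover, a nonlinear kernel might conceivably encode much of an unknown set in a single exact answer.

Our main result, Theorem 3.1, shows that these possibilities gain little when both operators are unknown. Put

$$k(\varepsilon)=\min\{k\ge1:\ Rs_k(A)\le k\varepsilon\}.\tag{1.5}$$

For every $A$, a randomized algorithm with success probability $2/3$ needs at least a constant times $k(\varepsilon)/\log^2(k(\varepsilon)+1)$ calls. To show that this is nearly sharp, Theorem 3.2 gives a deterministic scheme that uses $O(k(\varepsilon)\log(e+R\|A\|/\varepsilon))$ ordinary resolvents.

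The central observation concerns the graph of a random matrix. Whatever the kernel, a call reveals at most two matrix–vector products and multiplies the conditional density by a polynomial factor of degree at most two along each rank-one line. We show that proportionally many such factors cannot locate the intersection of two nearby graphs. Conditioning a Gaussian matrix on queries is borrowed from [14], and integration by parts against a matrix resolvent is a standard device of random matrix theory [16].

## 2. Preliminaries

The singular number $s_j(A)$ is the supremum of $\min\{\|Ax\|:x\in E,\ \|x\|=1\}$ over $j$-dimensional subspaces $E\subseteq H_1$, and is zero if $\dim H_1<j$. One has $s_j(A)=s_j(A^*)$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We write $\Pi_U$ for the orthogonal projection onto $U^\perp$.

Let $\mathbb M=\mathbb R^{d\times m}$. For subspaces $U\subseteq\mathbb R^m$ and $W\subseteq\mathbb R^d$, put

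$$\mathbb M(U,W)=\{Y\in\mathbb M:\ YU=0,\ Y^TW=0\}.$$

A translate of this space is a *cell of type $(U,W)$*. A polynomial on a cell has *order at most $n$* if it has degree at most $n$ on every line in the cell whose direction has rank one. Orders are subadditive under multiplication and do not increase under restriction to smaller cells.

**Lemma 2.1** (Freud [17]; see also [18]). *There is a universal $C_F$ such that every real polynomial $P$ of degree at most $n$ satisfies*

$$\int_{\mathbb R}|P'(s)|e^{-s^2/2}ds\le C_F\sqrt n\int_{\mathbb R}|P(s)|e^{-s^2/2}ds.$$

**Lemma 2.2** (Grünbaum's inequality [19]). *A log-concave probability density gives mass at least $1/e$ to every closed half-space containing its barycentre.*

**Lemma 2.3.** *Let $P\ne0$ be a real polynomial of degree at most $n$, where $n\ge2$, with complex roots $z_j$ counted with multiplicity. If $s$ has density proportional to $|P(s)|e^{-s^2/2}$, then*

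$$\mathbb E\sum_j|s-z_j|^{-1}\le C_0\sqrt n\log n$$

*for a universal constant $C_0$.*

*Proof.* Put $a=C_F\sqrt n$. Taylor's formula and Lemma 2.1 give $\mathbb E|P(s+\zeta)/P(s)|\le e^{a|\zeta|}$ for complex $\zeta$. By Jensen's formula,

$$F_h:=\prod_j\max\Big\{1,\frac h{|s-z_j|}\Big\}=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\Big|\frac{P(s+he^{i\theta})}{P(s)}\Big|d\theta\Big).$$

Convexity of the exponential therefore gives $\mathbb EF_h\le e^{ah}$.

A sum of numbers that are each at least $2$ does not exceed their product. Thus the roots within distance $1/a$ of $s$ contribute at most $(a/2)\mathbb EF_{2/a}\le e^2a/2$.

The number of roots within distance $h$ is at most $\log_2F_{2h}$, whose expectation is at most $3ah$. Hence each shell $h/2<|s-z_j|\le h$ contributes at most $6a$. Use the shells $h=2^l/a$ for $1\le l\le\lceil\log_2n\rceil$. The remaining roots are at distance at least $n/a$ and contribute at most $a$. ∎

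**Lemma 2.4.** *Let $d\ge4$ and $m=d+4$, and let $Z,G\in\mathbb M$ have independent standard normal entries. Let $G_0$ consist of the last $d$ columns of $G$. Let $\Xi$ be the $m\times4$ matrix with top block $I_4$ and $G\Xi=0$. Then:*

*(i) $\mathbb E[\operatorname{tr}(GG^T)^{-1}]^2\le d^2/3$.*

*(ii) $\mathbb E\sum_{j=1}^ds_j(G)^{-1}\le2\sqrt d\,(1+\log d)$.*

*(iii) There is a universal $K\ge1$ such that, with probability at least $1-1/256$,*

$$\|Z\|,\ \|G\|,\ \|G_0^{-1}\|,\ \|\Xi\|\le K\sqrt d,\qquad s_4(\Xi)\ge\sqrt d/K.\tag{2.1}$$

*Proof.* A diagonal entry of $(GG^T)^{-1}$ is the inverse squared distance from one row of $G$ to the span of the others. It has law $1/\chi_5^2$, whose second moment is $1/3$. This proves (i).

Let $G'$ be $G$ with $j$ rows deleted. The same computation gives $\mathbb E\operatorname{tr}(G'G'^T)^{-1}\le d/(j+3)$, and $s_l(G)\ge s_l(G')$ for $l\le d-j$. For $1\le i\le d$ and $j=\lfloor i/2\rfloor$, we obtain

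$$(i-j)\,\mathbb E\,s_{d+1-i}(G)^{-2}\le d/(j+3).$$

So $\mathbb E\,s_{d+1-i}(G)^{-1}\le2\sqrt d/i$, which proves (ii).

In (iii), the bounds on $Z$, $G$ and $G_0^{-1}$ follow from the limit laws for extreme singular values [20]. The null space of $G$ is uniformly distributed. Hence $\Xi$ has the law of $\Gamma\Gamma_0^{-1}$, where $\Gamma$ is an $m\times4$ standard Gaussian matrix with top block $\Gamma_0$. The singular values of $\Gamma/\sqrt d$ and $\Gamma_0$ are bounded away from $0$ and $\infty$ in probability, uniformly in $d$. This gives the bounds on $\Xi$. ∎

The next lemma describes what can be learned from an answer that two matrix–vector products certify.

**Lemma 2.5.** *Let $x:\mathbb M\to\mathbb R^m$ and $w:\mathbb M\to\mathbb R^d$ be locally Lipschitz, and suppose that*

$$(Y'-Y)x(Y)=0,\quad(Y'-Y)^Tw(Y)=0\quad\Longrightarrow\quad x(Y')=x(Y),\quad w(Y')=w(Y).\tag{2.2}$$

*Let $\mathcal A$ be a cell of type $(U,W)$. Then the cells*

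$$Y+\mathbb M\big(U+\mathbb Rx(Y),\,W+\mathbb Rw(Y)\big),\qquad Y\in\mathcal A,$$

*partition $\mathcal A$. Lebesgue measure on $\mathcal A$ is an integral of measures, each carried by one of these cells and having there a density $|P|$, with $P$ a polynomial of order at most $2$.*

*Proof.* The partition property is immediate from (2.2). Identify $\mathcal A$ with the space of linear maps $U^\perp\to W^\perp$, and replace $x,w$ by $\Pi_Ux,\Pi_Ww$. The hypotheses persist, so we may assume that $\mathcal A$ is a full matrix space.

Divide $\mathcal A$ into finitely many Borel pieces according to which coordinates of $x(Y)$ and $w(Y)$ vanish. Each piece is a union of cells of the partition.

Consider a piece on which $x\ne0$ and $w\ne0$. After permuting coordinates, $x$ is proportional to $(1,\xi)$ and $w$ to $(1,\omega)$, where $\xi$ and $\omega$ are locally Lipschitz on an open set containing the piece. The direction space of the corresponding cell consists of the matrices

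$$\begin{pmatrix}\omega^TD\xi&-\omega^TD\\-D\xi&D\end{pmatrix},\qquad D\text{ arbitrary}.$$

Let $\mathbb T$ be the space of matrices with lower right block zero. Each cell meets $\mathbb T$ in exactly one point. If $\Theta$ is the intersection of the piece with $\mathbb T$, the piece is therefore parametrized bijectively by the locally Lipschitz map

$$\Phi(\theta,D)=\theta+\begin{pmatrix}\omega(\theta)^TD\xi(\theta)&-\omega(\theta)^TD\\-D\xi(\theta)&D\end{pmatrix},\qquad\theta\in\Theta.$$

By Rademacher's theorem, the restrictions of $\xi$ and $\omega$ to $\mathbb T$ are differentiable at almost every $\theta\in\Theta$. Write $\dot\xi,\dot\omega$ for their derivatives in a direction $\dot\theta\in\mathbb T$. Since $\Phi$ preserves the block $D$, its Jacobian is $J(\theta,D)=\det(I_{\mathbb T}+\Lambda_D)$, where

$$\Lambda_D\dot\theta=\begin{pmatrix}\dot\omega^TD\xi+\omega^TD\dot\xi&-\dot\omega^TD\\-D\dot\xi&0\end{pmatrix}.$$

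The operator $\Lambda_D$ is linear in $D$. If $D=ab^T$, then $\Lambda_D\dot\theta$ depends on $\dot\theta$ only through the two numbers $\dot\omega^Ta$ and $b^T\dot\xi$. Thus $\Lambda_{ab^T}$ has rank at most $2$, and $J(\theta,\cdot)$ has degree at most $2$ along rank-one lines. A rank-one direction in the cell has a lower right block of rank one, so $J(\theta,\cdot)$ has order at most $2$ on the cell.

For nonnegative Borel $f$, the area formula shows that the integral of $f$ over the piece equals

$$\int_\Theta\int f(\Phi(\theta,D))\,|J(\theta,D)|\,dD\,d\theta.$$

This is the required decomposition. On a piece where $x=0$, use the same argument without splitting off a first column. Where $w=0$, do not split off a first row. ∎

The last lemma is used only for the upper bound. It combines the centre of gravity method with a determinant estimate familiar from Bayesian online learning [21].

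**Lemma 2.6.** *Let $r>0$ and let $a_1,\dots,a_N$ lie in a real Hilbert space. Put $c_1=0$. For $t>1$, let $c_t$ be the barycentre of the probability density on $\operatorname{span}\{a_i:i<t\}$ proportional to*

$$\exp\Big(-\frac{\|p\|^2}{2r^2}-\frac12\sum_{i<t}\big(1+\langle a_i,p-c_i\rangle\big)_+^2\Big).\tag{2.3}$$

*If some $p^*$ satisfies $\langle a_t,c_t-p^*\rangle\ge1$ for all $t\le N$, then*

$$\frac N4\le\frac{\|p^*\|^2}{r^2}+\log\det\Big(I+r^2\sum_{t=1}^Na_t\otimes a_t\Big).$$

*Proof.* We may work in the span of all the $a_t$ and replace $p^*$ by its projection. This does not change the barycentres. For $p$ with law $\mathcal N(0,r^2I)$, put

$$m_t=\mathbb E\exp\Big(-\frac12\sum_{i\le t}(1+\langle a_i,p-c_i\rangle)_+^2\Big).$$

Lemma 2.2 gives $m_t/m_{t-1}\le1-(1-e^{-1/2})/e\le e^{-1/8}$.

On the other hand, $(1+\langle a_i,p-c_i\rangle)_+\le|\langle a_i,p-p^*\rangle|$. A Gaussian integral now gives

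$$m_N\ge\det\Big(I+r^2\sum_ta_t\otimes a_t\Big)^{-1/2}e^{-\|p^*\|^2/(2r^2)}.$$

Comparing this with $m_N\le e^{-N/8}$ proves the lemma. ∎

## 3. Main Results

**Theorem 3.1.** *There are universal constants $c_1,C_1>0$ with the following property. Let $A:H_1\to H_2$ be bounded and linear, let $R>0$ and $N\ge1$, and suppose that $s:=s_{340N}(A)>0$. Then there is a family of pairs of finite-dimensional affine subspaces $C\subseteq H_1$, $Q\subseteq H_2$ such that:*

*(i) For each pair, (1.2) has exactly one solution $x^*$. It satisfies $\|x^*\|\le R$ and*

$$\|A(x-x^*)\|\le C_1N\log^2(N+1)\operatorname{dist}(Ax,Q),\qquad x\in C.$$

*(ii) For every randomized algorithm making at most $N$ calls (1.3), there is a pair on which its output $\hat x$ satisfies $\|A(\hat x-x^*)\|>c_1Rs$ with probability greater than $1/3$.*

*Consequently, an algorithm that makes at most $N$ calls and returns an $\varepsilon$-solution with probability at least $2/3$ on each pair must have*

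$$\varepsilon\ge\frac{c_1}{C_1}\cdot\frac{R\,s_{340N}(A)}{N\log^2(N+1)}.\tag{3.1}$$

*Proof.* The argument has six steps. Put

$$d=168N,\qquad m=d+4,\qquad\eta=\frac{c_0}{\log^2d},$$

where the universal constant $c_0\in(0,1]$ is fixed in Step 5.

**Step 1.** We construct the family and prove (i).

Since $m+d\le340N$, there is an $(m+d)$-dimensional subspace $E\subseteq H_1$ on which $\|Ax\|\ge s\|x\|/2$. Write $A_E:E\to V=A(E)$ for the restriction, and identify $V$ isometrically with $\mathbb R^m\times\mathbb R^d$.

Take $Z,G,\Xi,K$ from Lemma 2.4 and put $\rho=Rs/(4K^2\sqrt d)$. Let $e_1,\dots,e_4$ be the standard basis of $\mathbb R^4$. Define

$$C^{(i)}=A_E^{-1}\Big\{\Big(x,\frac{Zx}{\sqrt d}\Big):\ (x_1,\dots,x_4)=\rho e_i\Big\},\qquad Q=\Big\{\Big(x,\frac{(Z+\eta G)x}{\sqrt d}\Big):\ x\in\mathbb R^m\Big\}.$$

The family consists of the pairs $(C^{(i)},Q)$ for which (2.1) holds.

For such a pair the unique solution has $Ax^*=\rho(\Xi e_i,Z\Xi e_i/\sqrt d)$. Thus $\|Ax^*\|\le2K^2\rho\sqrt d$, and $\|x^*\|\le R$.

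Let $u\in C^{(i)}$ and write $Au=(x,Zx/\sqrt d)$. Since $\|Z+\eta G\|\le2K\sqrt d$,

$$\eta\|Gx\|/\sqrt d\le3K\operatorname{dist}(Au,Q).$$

Also $x-\rho\Xi e_i=(0,G_0^{-1}Gx)$. Therefore

$$\|A(u-x^*)\|\le2K\|G_0^{-1}\|\,\|Gx\|\le6K^3d\,\eta^{-1}\operatorname{dist}(Au,Q).$$

This proves (i).

**Step 2.** We show that every call satisfies the hypotheses of Lemma 2.5.

From now on, (2.1) is not imposed unless stated. Transfer a kernel $M$ to $V$ by using $P_VM|_V$ for a call to $B_2$, and $(A_E^{-1})^*P_EMA_E^{-1}$ for a call to $B_1$. The result is a kernel on $V$. Denote its components in $\mathbb R^m$ and $\mathbb R^d$ by $M'$ and $M''$.

Let $Y=Z$ for a call to $B_1$, and $Y=Z+\eta G$ for a call to $B_2$. The answer corresponds to the point $y=(x,Yx/\sqrt d)$ at which

$$F(Y,x):=M'(y)+Y^TM''(y)/\sqrt d$$

vanishes in the free coordinates of $x$. These are the last $d$ coordinates for $C^{(i)}$, and all coordinates for $Q$.

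In the free coordinates, $F(Y,\cdot)$ is strongly monotone with a modulus $\mu>0$ independent of $Y$. Moreover, $F$ is Lipschitz on bounded sets. The solution $x(Y)$ is thus locally bounded, and

$$\mu\|x(Y')-x(Y)\|\le\|F(Y',x(Y))-F(Y,x(Y))\|.$$

Hence $x(Y)$ and $w(Y):=M''(y)$ are locally Lipschitz.

If $Y'x=Yx$ and $Y'^Tw=Y^Tw$, the same point $y$ solves the equation for $Y'$. By uniqueness, (2.2) holds, and the answer is constant on each cell of the resulting partition.

**Step 3.** We describe the conditional distribution of $(Z,G)$.

Run a given algorithm seven times on each of the four pairs $(C^{(i)},Q)$, with independent seeds. For each of the 28 outputs $\hat x$, take the $\mathbb R^m$-component of $P_VA\hat x$. Let $U_0$ be the span of these vectors. For the moment, fix the seeds.

Call a probability measure *tilted of order $n$ and type $(U,W)$* if it is carried by a translate of $\mathbb M(U,W)^2$ and has there a density proportional to

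$$|P_1(Z)\,P_2(Z+\eta G)|\;e^{-(\|Z\|_F^2+\|G\|_F^2)/2},\tag{3.2}$$

where the orders of the polynomials $P_1,P_2$ sum to at most $n$. The initial law is tilted of order $0$ and type $(\{0\},\{0\})$.

In the coordinates $(Z,Z+\eta G)$, the support of a tilted measure is a product of two cells of type $(U,W)$. Suppose that all earlier answers are constant on this support, so that the next call is fixed. Apply Lemma 2.5 to the coordinate being queried. For each resulting cell, slice the other coordinate into parallel cells of the same type, using Fubini's theorem.

This expresses the measure as a mixture of tilted measures of order $n+2$, on each of which the new answer is constant. The dimensions of $U$ and $W$ each grow by at most one. Parallel slicing also lets us add fixed vectors to $U$ or $W$ without raising the order.

There are at most $28N$ calls. After the last one, add $U_0$ to $U$. We have then decomposed the original law, in finitely many rounds of mixing, into tilted measures of order $d$ under which $U_0$ is constant and

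$$U_0\subseteq U,\qquad\dim U+\dim W\le56N+28\le d/2.\tag{3.3}$$

**Step 4.** We derive an inequality for each final measure $\nu$.

For $\tau>0$ put $\Sigma_\tau=(GG^T+\tau I)^{-1}$ and $N_\tau=I-G^T\Sigma_\tau G$. Both matrices are positive semidefinite. We claim that

$$\mathbb E_\nu\big[\operatorname{tr}\Sigma_\tau\cdot\operatorname{tr}(\Pi_{U_0}N_\tau)\big]\ge\mathbb E_\nu\Big[\operatorname{tr}(\Sigma_\tau GG^T)-\frac d2-C_0\eta\sqrt d\,\log d\;\|\Sigma_\tau G\|_*\Big].\tag{3.4}$$

The subspace $GU$ is constant under $\nu$. By one more slicing and (3.3), we may therefore assume that $GU\subseteq W$ and $\dim W\le d/2$. Then $\Pi_WG=\Pi_WG\Pi_U$.

Consider the vector field

$$X(G)=\Pi_W\Sigma_\tau G\,\Pi_U\in\mathbb M(U,W).$$

It is smooth and bounded, with bounded derivative. The density (3.2) is locally Lipschitz and has Gaussian decay. We may thus integrate by parts in $G$ along its cell, with $Z$ fixed:

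$$\mathbb E_\nu\operatorname{div}X=\mathbb E_\nu\langle G,X\rangle-\eta\,\mathbb E_\nu\Big[\frac{\partial_XP_2}{P_2}(Z+\eta G)\Big].\tag{3.5}$$

We estimate the three terms in turn.

The derivative of $\Sigma_\tau G$ in a direction $\Delta$ is $\Sigma_\tau\Delta N_\tau-\Sigma_\tau G\Delta^T\Sigma_\tau G$. Pair this with $\Delta=ab^T$ and sum over orthonormal bases $a$ of $W^\perp$ and $b$ of $U^\perp$. This gives

$$\operatorname{div}X=\operatorname{tr}(\Pi_W\Sigma_\tau)\operatorname{tr}(\Pi_UN_\tau)-\|X\|_F^2\le\operatorname{tr}\Sigma_\tau\cdot\operatorname{tr}(\Pi_{U_0}N_\tau).\tag{3.6}$$

Next, $\Pi_WG\Pi_U=\Pi_WG$ and $0\preceq\Sigma_\tau GG^T\preceq I$, so

$$\langle G,X\rangle=\operatorname{tr}(\Pi_W\Sigma_\tau GG^T)\ge\operatorname{tr}(\Sigma_\tau GG^T)-d/2.\tag{3.7}$$

For the last term, condition on $G$. Take a singular value decomposition $X=\sum_j\chi_ja_jb_j^T$, with unit vectors $a_j\in W^\perp$ and $b_j\in U^\perp$. For a fixed $j$, condition also on the component of $Z$ orthogonal to $a_jb_j^T$. By (3.2), the remaining coordinate $t=\langle Z,a_jb_j^T\rangle$ has density proportional to

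$$|p_1(t)p_2(t)|e^{-t^2/2},\qquad\deg(p_1p_2)\le d,$$

where $p_1,p_2$ are the restrictions of the two polynomial factors. The quantity $|p_2'/p_2|$ is at most the sum of the reciprocal distances from $t$ to the roots of $p_1p_2$. By Lemma 2.3, its expectation is at most $C_0\sqrt d\log d$. Summing with the weights $\chi_j$, and using $\|X\|_*\le\|\Sigma_\tau G\|_*$, we obtain

$$\mathbb E_\nu\Big|\frac{\partial_XP_2}{P_2}(Z+\eta G)\Big|\le C_0\sqrt d\,\log d\;\mathbb E_\nu\|\Sigma_\tau G\|_*.\tag{3.8}$$

Together, (3.5)–(3.8) prove (3.4).

**Step 5.** We show that $U_0$ is not close to containing $\ker G$.

Both integrands in (3.4) are bounded measurable functions of $(Z,G)$ that do not depend on $\nu$. Integrating back through the mixtures of Step 3, and then over the seeds, shows that (3.4) holds for the original law.

By Lemma 2.4(ii), $\mathbb E\|\Sigma_\tau G\|_*\le2\sqrt d(1+\log d)$. Fix $c_0$ so small that

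$$2C_0\eta\log d\,(1+\log d)\le1/4\qquad\text{for all }d\ge168.$$

Now let $\tau\downarrow0$. Almost surely $N_\tau$ tends to the orthogonal projection $N_0$ onto $\ker G$, and $\operatorname{tr}(\Sigma_\tau GG^T)\to d$. Put

$$T=\operatorname{tr}(\Pi_{U_0}N_0)\in[0,4].$$

Dominated convergence, justified by Lemma 2.4(i), yields

$$\mathbb E\big[T\operatorname{tr}(GG^T)^{-1}\big]\ge d-\frac d2-\frac d4=\frac d4.$$

The Cauchy–Schwarz inequality and Lemma 2.4(i) then give

$$\mathbb E\,T^2\ge3/16.\tag{3.9}$$

**Step 6.** We prove (ii), with $c_1=1/(32K^3)$.

Suppose that on every pair of the family the algorithm achieves $\|A(\hat x-x^*)\|\le c_1Rs$ with probability at least $2/3$. Outside an event of probability at most

$$\frac1{256}+4\cdot3^{-7}<\frac1{128},$$

the bounds (2.1) hold and at least one run succeeds for each $i$.

Since $c_1Rs=\rho\sqrt d/(8K)$, we then have $\|\Pi_{U_0}\Xi e_i\|\le\sqrt d/(8K)$ for all four $i$. The columns of $\Xi$ span $\ker G$, so $\Xi\Xi^T\succeq s_4(\Xi)^2N_0$. Consequently,

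$$T\le\frac{\|\Pi_{U_0}\Xi\|_F^2}{s_4(\Xi)^2}\le\frac1{16}.$$

It follows that $\mathbb E\,T^2\le1/256+16/128<3/16$, contradicting (3.9). This proves (ii).

Finally, an $\varepsilon$-solution lies in $C$ and has $\operatorname{dist}(A\hat x,Q)\le\varepsilon$. So (i) and (ii) imply (3.1). ∎

We next show that ordinary resolvents nearly attain this bound. For $\sigma>0$ put

$$h(\sigma)=\sum_{j\ge1}\log_+\big(s_j(A)/\sigma\big).$$

Given $N,\sigma,\lambda$, let $r^2=32R^2/N$ and $\gamma=256R^2/N$. Define the skew-adjoint operator $L(x,v)=\sigma^{-1}(A^*v,-Ax)$ on $H_1\times H_2$. For $t=1,\dots,N$, let $c_t=(z_t,w_t)$ be the centre defined in Lemma 2.6, and compute

$$\begin{cases}x_t=J_\lambda^{B_1}(z_t-\sigma^{-1}A^*w_t),\qquad y_t=J_\lambda^{B_2}(Az_t+\sigma w_t),\\ g_t=\big(z_t-x_t,\ \sigma^{-1}(y_t-Az_t)\big),\\ a_t=(I-L)g_t/(\gamma+\|g_t\|^2).\end{cases}\tag{3.10}$$

Put $\ell_t(p)=\langle(I-L)g_t,\,c_t-g_t-p\rangle$. Choose convex weights $\omega_t$ minimizing $\max_{\|p\|\le\sqrt2R}\sum_t\omega_t\ell_t(p)$, and output

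$$\hat x=J_1^{B_1}\Big(\sum_t\omega_tx_t\Big).$$

The direction $(I-L)g_t$ comes from the modified projection method of Solodov and Tseng [22]. For another cutting-plane method that adapts to effective dimension, see Gladin [23].

**Theorem 3.2.** *Let $B_1,B_2$ be maximal monotone, and suppose that (1.1) has a solution $x^*$ with $\|x^*\|\le R$. Let $N>32h(\sigma)$. If $\lambda$ exceeds a threshold depending only on $N,R,\sigma,\|A\|,\delta$, then $\hat x$ is a $(257R\sigma/N)$-solution. The scheme uses $2N+1$ ordinary resolvents and $O(N)$ products with $A$ and $A^*$.*

*Proof.* **Step 1.** We bound the determinant in Lemma 2.6.

Let $\Gamma:\mathbb R^N\to H_1\times H_2$ have columns $g_t/(\gamma+\|g_t\|^2)$. Then $\operatorname{tr}\Gamma^*\Gamma\le N/(4\gamma)$. Compress

$$(I-L)^*(I-L)=(I+\sigma^{-2}A^*A)\oplus(I+\sigma^{-2}AA^*)$$

to a product of finite-dimensional subspaces containing the range of $\Gamma$. Replace each eigenvalue $\mu$ of the compression by $\max\{1,\mu/2\}$, and call the result $D$. The compression is at most $2D$, and the min-max principle gives $\log\det D\le4h(\sigma)$. Since $D^{-1}\preceq I$,

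$$\begin{aligned}\log\det\Big(I+r^2\sum_ta_t\otimes a_t\Big)&\le\log\det(I+2r^2\Gamma^*D\Gamma)\\&=\log\det D+\log\det(D^{-1}+2r^2\Gamma\Gamma^*)\\&\le4h(\sigma)+N/16.\end{aligned}$$

**Step 2.** We estimate $A\bar x-\bar y$, where $\bar x=\sum_t\omega_tx_t$ and $\bar y=\sum_t\omega_ty_t$.

Skewness gives $\langle(I-L)g_t,c_t-p\rangle=\ell_t(p)+\|g_t\|^2$. If some $p$ with $\|p\|\le\sqrt2R$ had $\ell_t(p)\ge\gamma$ for all $t$, Lemma 2.6 would give $N/4\le N/8+4h(\sigma)$. This contradicts the hypothesis. By the minimax theorem, $\sum_t\omega_t\ell_t\le\gamma$ on that ball.

Put

$$b_t=z_t-\sigma^{-1}A^*w_t-x_t\in\lambda B_1x_t,\qquad v_t=w_t+\sigma^{-1}(Az_t-y_t)\in(\lambda/\sigma)B_2y_t.$$

Expanding $\ell_t$ gives

$$\ell_t(x^*,v)=\langle b_t,x_t-x^*\rangle+\sigma^{-1}\langle v_t,y_t-Ax^*\rangle+\sigma^{-1}\langle Ax_t-y_t,v\rangle.$$

The first two terms are nonnegative by monotonicity. Averaging and maximizing over $\|v\|\le R$ yields

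$$\|A\bar x-\bar y\|\le\sigma\gamma/R=256R\sigma/N.\tag{3.11}$$

**Step 3.** We verify (1.4).

We have $\|a_t\|\le(1+\|A\|/\sigma)/(2\sqrt\gamma)$. In the notation of Lemma 2.6, bounds on $c_1,\dots,c_t$ give a positive lower bound on $m_t$, and $\|c_{t+1}\|\le r\sqrt N/m_t$. By induction, the resolvent arguments in (3.10) lie within a distance $\beta$ of $x^*$ and $Ax^*$, respectively, where $\beta$ depends only on $N,R,\sigma,\|A\|$.

Firm nonexpansiveness shows that $\|b_t\|$, $\|x_t-x^*\|$ and $\|\hat x-x^*\|$ are at most $\beta$. Put $q=\bar x-\hat x\in B_1\hat x$. Monotonicity gives

$$\langle q,x_t-\hat x\rangle\le\lambda^{-1}\langle b_t,x_t-\hat x\rangle\le2\beta^2/\lambda.$$

Averaging, we get $\|q\|^2\le2\beta^2/\lambda$. In the same way, $\|\bar y-J_1^{B_2}\bar y\|^2\le2\beta^2/\lambda$. As $I-J_1^{B_2}$ is nonexpansive,

$$\|A\hat x-J_1^{B_2}A\hat x\|\le\|A\bar x-\bar y\|+(\|A\|+1)\beta\sqrt{2/\lambda}.$$

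For large $\lambda$, this estimate, (3.11) and the bound on $q$ give (1.4). ∎

## 4. Consequences

Fix $A$ and $R$, and consider all problems (1.1) with a solution of norm at most $R$. Let $N_{\rm ran}(\varepsilon)$ be the least $N\ge1$ for which a randomized algorithm with at most $N$ calls (1.3) finds an $\varepsilon$-solution of each problem with probability at least $2/3$. Let $N_{\rm det}(\varepsilon)$ be the corresponding number for deterministic algorithms restricted to the resolvents $J_\lambda^{B_i}$, with $\lambda>0$ freely chosen.

**Corollary 4.1.** *There are universal $c_2,C_2>0$ such that, for every bounded linear $A$ and all $R,\varepsilon>0$,*

$$\frac{c_2\,k(\varepsilon)}{\log^2(k(\varepsilon)+1)}\le N_{\rm ran}(\varepsilon)\le N_{\rm det}(\varepsilon)\le C_2\,k(\varepsilon)\log\Big(e+\frac{R\|A\|}\varepsilon\Big).$$

*If $s_j(A)\le b\,s_{2j}(A)$ for some $b\ge1$ and all $j$, the last logarithm may be replaced by $1+\log b$.*

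*Proof.* Let $N=N_{\rm ran}(\varepsilon)$ and $k'=\lceil C'N\log^2(N+1)\rceil$, with $C'$ a large universal constant. Then $k'\ge340N$, and (3.1) gives $Rs_{k'}(A)\le k'\varepsilon$. This is also true if $s_{340N}(A)=0$. Hence $k(\varepsilon)\le k'$, which gives the lower bound.

For the upper bound, put $k=k(\varepsilon)$ and $\sigma=k\varepsilon/R\ge s_k(A)$. Then $h(\sigma)\le k\log_+(R\|A\|/\varepsilon)$. Under the doubling condition,

$$h(\sigma)\le\log b\sum_{j<k}\lceil\log_2(k/j)\rceil\le2k\log b.$$

Apply Theorem 3.2 with the least integer $N>\max\{257k,32h(\sigma)\}$. ∎

**Corollary 4.2.** *Suppose that $s_j(A)\asymp j^{-\alpha}$ for some $\alpha\ge0$. Then, for $R/\varepsilon\ge2$ and with constants depending on $A$,*

$$\Big(\frac{R/\varepsilon}{\log^2(R/\varepsilon)}\Big)^{1/(1+\alpha)}\lesssim N_{\rm ran}(\varepsilon)\le N_{\rm det}(\varepsilon)\lesssim(R/\varepsilon)^{1/(1+\alpha)}.$$

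*Proof.* Use (3.1) and the last assertion of Corollary 4.1. ∎

Every noncompact $A$ has $\alpha=0$. The Radon transform on the unit disc, with its usual weighted data space, has singular values proportional to $(n+1)^{-1/2}$ with multiplicity $n+1$ [24]. Thus $\alpha=1/4$, and the optimal exponent for this operator is $4/5$, with or without randomization and preconditioning.

Theorem 3.1 also limits convergence in norm for linearly regular problems.

**Corollary 4.3.** *Let $A=I$ on $\mathbb R^n$ and let $\kappa\ge2$. Consider affine subspaces with $C\cap Q=\{x^*\}$, $\|x^*\|\le1$, and $\|x-x^*\|\le\kappa\operatorname{dist}(x,Q)$ for $x\in C$. Suppose that a randomized algorithm with at most $N\ge1$ calls (1.3) returns a point within $c_1$ of $x^*$, with probability at least $2/3$ on each such pair. Then*

$$N\ge c_3\min\{n,\ \kappa/\log^2\kappa\}$$

*for a universal $c_3>0$.*

*Proof.* By Theorem 3.1, the inequalities $340N\le n$ and $C_1N\log^2(N+1)\le\kappa$ cannot both hold. ∎

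**Remark 4.4.** The lower bounds apply to the common solution problem of Theorem D, which reduces to (1.1) when $S$ and $G$ are the identity on $H_1$. They also cover ADMM without a proximal term. Indeed, the proof uses strong monotonicity of a kernel on $H_1$ only on the subspace $E$, where $A^*A$ is positive definite.

**Remark 4.5.** We have not determined whether the factor $\log^2(N+1)$ in (3.1) can be removed. The centres in (3.10) are log-concave integrals of dimension less than $N$. Theorem 3.2 establishes the number of resolvent evaluations and makes no claim about their arithmetic cost or the cost of these integrals.
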